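\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\restatedname}{}
\newtheorem*{restatedinner}{\restatedname}
\newenvironment{restated}[1]
  {\renewcommand{\restatedname}{#1}\begin{restatedinner}}
  {\end{restatedinner}}
\newcommand{\M}{\operatorname{M}}

\title{One Forward Pass Is Enough:\\ A Short Proof of the Invariance of Knowledge Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leblanc, Rasolomanana and Armenta study the matrix that a neural network induces on an input, and prove that isomorphic networks induce the same matrix. We give a short, self-contained proof of this theorem. We extend each activation function to the complex plane by a formula that involves neither the weights nor the input. The extended network returns the logits in its real part and the action of the induced matrix in its imaginary part. The theorem thereby becomes a special case of the invariance of the network function, whose proof is a one-line induction. The same induction shows that the rows of the matrix sum to the logits, which gives the two norm inequalities of that paper. The argument covers every acyclic architecture and all activation functions, and uses no moduli space and no expansion over paths or layers.
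\end{abstract}

\section{Introduction}

The hidden neurons of a neural network can be rescaled without changing the function it computes. A description of how the network treats an input should be insensitive to such rescalings, and the hidden activations fail this test. Building on the quiver formalism of \citet{AJ} and \citet{ABHR}, \citet{LRA} proposed to use instead a matrix $\M(W,f)(x)$ induced by the network $(W,f)$ on the input $x$, now called the \emph{knowledge matrix}. Their main theorem, Theorem 4.2 of their paper, states that
\[
 (W,f)\cong(V,g)\quad\Longrightarrow\quad \M(W,f)(x)=\M(V,g)(x)\ \text{ for all }x.
\]
They also bound the distance between the logits of two inputs by the distance between their matrices.

The matrix is built in three stages: one runs the network, forms a quiver representation from the result, and contracts that representation. The original proof carries the isomorphism through each stage in turn. We observe that the three stages together are one forward pass, with the original weights and with complex signals. It is then enough to know that isomorphic networks have equal outputs.

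The contributions of this note are the following.
\begin{itemize}
\item[1] We identify the knowledge matrix as the imaginary part of a network function (Theorem~\ref{thm:lift}).
\item[2] We deduce its invariance from an identity about a single neuron (Theorem~\ref{thm:main}). Zero weights, zero pre-activations and non-invertible morphisms are all allowed.
\item[3] We obtain the row-sum identity as the case in which every neuron is rescaled by $1+i$ (Theorem~\ref{thm:rows}). The norm inequalities then need no outside result either (Theorem~\ref{thm:norms}).
\end{itemize}

\section{Previous Work}

\citet{AJ} defined isomorphisms of neural networks, working over $\mathbb C$. They proved that isomorphisms preserve the network function (their Theorem 4.13) and that this function can be recovered from the representation induced by an input (their Theorem 6.4). \citet{LRA} extract from the proof of the first result a scaling law for hidden activations and pre-activations. They use it to show that isomorphic networks induce isomorphic representations, and conclude by passing to a moduli space and citing \citet[Lemma 7.4]{ABHR}.

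The closest later work is by \citet{A26}. For activations of ReLU type and at regular inputs, he shows that the matrix depends only on the germ of the network function. This gives a stronger invariance for a smaller class of networks. For general activations he defines the matrix by sums over paths and states a lemma on invariance under changes of basis and relabellings. We have not examined the proof of that lemma. In Section~\ref{sec:compare} we therefore compare our proof with the direct argument that path sums provide, in which the scaling factors telescope along each path. That cancellation is well known for ReLU networks \citep{NSS,GBRG}.

The ingredients of our construction are also known. The quotient $f(z)/z$ plays the role of a derivative in layer-wise relevance propagation, as \citet[Proposition 1]{ACOG} showed. Propagating a value together with a linearized value is forward-mode automatic differentiation \citep{Wengert}, and reading a derivative from an imaginary part is the idea of the complex-step method \citep{ST}. Our extension is the forward-mode rule with $f(z)/z$ in place of $f'(z)$. Off the imaginary axis it multiplies a planar signal by a real scalar, like the rescaling activations of \citet{GW}. We claim only the use of this device to reduce the theorems of \citet{LRA} to the invariance of the network function, which we have not seen elsewhere.

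\section{Mathematical Background: Notation and Basic Results}

Let $Q=(Q_0,Q_1,s,t)$ be a finite quiver with no oriented cycles and no isolated vertices. An arrow $\alpha\in Q_1$ goes from $s(\alpha)$ to $t(\alpha)$. There are $d$ sources and $k$ sinks, and the other vertices are \emph{hidden}. We count bias vertices among the $d$ sources, so that a bias is a coordinate of the input that has been set to $1$.

A \emph{neural network} $(W,f)$ over $K\in\{\mathbb R,\mathbb C\}$ has a weight $W_\alpha\in K$ on each arrow and an arbitrary function $f_q:K\to K$ at each vertex, with $f_q$ the identity at sources and sinks. Networks are real unless stated otherwise. The \emph{forward pass} on $x\in K^d$ is the unique family of activations $a_q$ and pre-activations $p_q$ with $a_q=x_q$ at the sources and
\begin{equation}\label{eq:forward}
 p_q=\sum_{t(\alpha)=q}W_\alpha a_{s(\alpha)},\qquad a_q=f_q(p_q)
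\end{equation}
at all other vertices. The vector of activations at the sinks, the \emph{logits}, is denoted by $\Psi(W,f)(x)$.

\emph{Throughout, a quotient with denominator zero is read as $0$.} For a real network and an input $x$, put
\[
 r_q=\begin{cases}
 x_q&\text{if $q$ is a source},\\
 a_q/p_q&\text{if $q$ is hidden},\\
 1&\text{if $q$ is a sink}.
 \end{cases}
\]
The \emph{induced representation} $\varphi(W,f)(x)$ has weight $W_\alpha r_{s(\alpha)}$ on the arrow $\alpha$. With identity activations these weights define a linear network, and the \emph{knowledge matrix} $\M(W,f)(x)$ is its $k\times d$ matrix. Explicitly, for $v\in\mathbb R^d$ set $y_q=v_q$ at the sources and
\begin{equation}\label{eq:linear}
 y_q=\sum_{t(\alpha)=q}W_\alpha r_{s(\alpha)}y_{s(\alpha)}
\end{equation}
elsewhere. Then $\M(W,f)(x)\,v$ is the vector of the $y_q$ at the sinks. \citet{LRA} set aside the inputs at which a hidden pre-activation vanishes, and at all other inputs this is their definition. We return to these inputs, and to the bias columns, in Section~\ref{sec:conventions}.

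A \emph{morphism} $\tau:(W,f)\to(V,g)$ of networks on $Q$ is a family of scalars $\tau_q\in K$, equal to $1$ at sources and sinks, such that
\begin{align}
 V_\alpha\tau_{s(\alpha)}&=\tau_{t(\alpha)}W_\alpha &&\text{for every arrow }\alpha,\label{eq:weights}\\
 g_q(\tau_qz)&=\tau_qf_q(z)&&\text{for every vertex $q$ and every }z\in K.\label{eq:activations}
\end{align}
It is an \emph{isomorphism} if no $\tau_q$ is zero.

We need one basic result. It is the argument behind Theorem 4.13 of \citet{AJ}, stated with only the hypotheses it uses.

\begin{Theorem}\label{thm:scale}
Let $(W,f)$ and $(V,g)$ be networks over $K$, and let $(\tau_q)_{q\in Q_0}$ be any scalars satisfying \eqref{eq:weights}. Let $a,p$ be the forward pass of $(W,f)$ on $x$, and $a',p'$ that of $(V,g)$ on $(\tau_qx_q)_q$. If $g_q(\tau_qp_q)=\tau_qf_q(p_q)$ at every non-source $q$, then $a'_q=\tau_qa_q$ at every vertex. In particular, if $\tau$ is a morphism, then $\Psi(W,f)=\Psi(V,g)$.
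\end{Theorem}
\begin{proof}
The claim holds at the sources. At any other vertex, by induction along a topological order,
\[
 p'_q=\sum_{t(\alpha)=q}V_\alpha\tau_{s(\alpha)}a_{s(\alpha)}=\tau_qp_q,
 \qquad\text{so}\qquad a'_q=g_q(\tau_qp_q)=\tau_qa_q.\qedhere
\]
\end{proof}

\section{Theoretical Results}

The two results that make up the main proof are proved here. The proofs of the other three are in Appendix~A.

Given a real network $(W,f)$, extend each hidden activation to $\mathbb C$ by
\begin{equation}\label{eq:hat}
 \hat f_q(z+iw)=f_q(z)\Big(1+i\,\frac wz\Big),\qquad z,w\in\mathbb R,
\end{equation}
and let $\hat f_q$ be the identity of $\mathbb C$ at sources and sinks. This gives a complex network $(W,\hat f)$ with the same weights. Its output contains both the logits and the matrix. We write $x\odot v$ for the coordinatewise product.

\begin{Theorem}\label{thm:lift}
For all $x,v\in\mathbb R^d$,
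\[
 \Psi(W,\hat f)(x+i\,x\odot v)=\Psi(W,f)(x)+i\,\M(W,f)(x)\,v.
\]
\end{Theorem}
\begin{proof}
Put $c_q=a_q+i\,r_qy_q$. At a source, $c_q=x_q+i\,x_qv_q$. At any other vertex, \eqref{eq:forward}, \eqref{eq:linear} and the definition of $\hat f$ give
\[
 \sum_{t(\alpha)=q}W_\alpha c_{s(\alpha)}=p_q+iy_q,\qquad \hat f_q(p_q+iy_q)=c_q.
\]
So the $c_q$ are the activations of $(W,\hat f)$ on $x+i\,x\odot v$. At a sink, $c_q=a_q+iy_q$.
\end{proof}

Multiplying $z+iw$ by a nonzero real number does not change the slope $w/z$. This is the reason for the main theorem.

\begin{Theorem}\label{thm:main}
If there is a morphism $\tau:(W,f)\to(V,g)$, and in particular if $(W,f)\cong(V,g)$, then $\M(W,f)(x)=\M(V,g)(x)$ for every $x\in\mathbb R^d$.
\end{Theorem}
\begin{proof}
At a hidden vertex, \eqref{eq:activations} gives
\[
 \hat g_q\big(\tau_q(z+iw)\big)=\tau_qf_q(z)\Big(1+i\,\frac{\tau_qw}{\tau_qz}\Big)=\tau_q\hat f_q(z+iw),
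\]
where all three terms vanish if $\tau_q=0$. So $\tau$ is also a morphism $(W,\hat f)\to(V,\hat g)$, and $\Psi(W,\hat f)=\Psi(V,\hat g)$ by Theorem~\ref{thm:scale}. Taking imaginary parts in Theorem~\ref{thm:lift} gives $\M(W,f)(x)\,v=\M(V,g)(x)\,v$ for all $v$.
\end{proof}

This proof never compares the two induced representations. For completeness we also record that comparison, which is Theorem 4.1 of \citet{LRA}.

\begin{Theorem}\label{thm:reps}
An isomorphism $\tau:(W,f)\to(V,g)$ is, for every $x$, an isomorphism of representations $\varphi(W,f)(x)\to\varphi(V,g)(x)$. That is, \eqref{eq:weights} holds for the induced weights.
\end{Theorem}

We turn to the relation between the matrix and the logits. Call $x$ \emph{admissible} if $a_q=0$ at every hidden vertex where $p_q=0$. All the inputs considered by \citet{LRA} are admissible. If every $f_q$ vanishes at $0$, as ReLU and $\tanh$ do, then every input is admissible. The next result is Theorem~\ref{thm:scale} with $\tau_q=1+i$ at every vertex.

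\begin{Theorem}\label{thm:rows}
If $x$ is admissible, then $\M(W,f)(x)\,1_d=\Psi(W,f)(x)$, where $1_d=(1,\dots,1)^T$.
\end{Theorem}

This yields Theorem 4.5 of \citet{LRA}. Below, $\|\cdot\|_\infty$ is the operator norm induced by the maximum norm, and $\operatorname{vec}$ lists the entries of a matrix as a vector.

\begin{Theorem}\label{thm:norms}
Let $x,x'$ be admissible, and put $D=\M(W,f)(x')-\M(W,f)(x)$ and $\delta=\Psi(W,f)(x')-\Psi(W,f)(x)$. Then
\begin{enumerate}
\item $\|D\|_\infty\ge\|\delta\|_{\max}$, and
\item $\|\operatorname{vec}D\|_1\ge\|\delta\|_p$ for $1\le p\le\infty$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The two other results of \citet{LRA}, their Theorems 4.3 and 4.4, do not involve networks. The matrices whose $j$-th row sum exceeds all the others form an intersection of open half-spaces, which is convex. A matrix in none of these $k$ sets has two equal row sums. It therefore lies in a finite union of hyperplanes, which has measure zero.
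\end{Remark}

\section{Discussion}

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

A proof that follows the construction of the matrix establishes four separate facts.
\begin{itemize}
\item[(a)] Hidden activations and pre-activations are multiplied by $\tau_q$.
\item[(b)] Consequently $\tau$ is an isomorphism between the induced representations.
\item[(c)] Contraction is invariant under isomorphisms that fix the sources and sinks.
\item[(d)] The rows of the contraction sum to the logits. This is needed only for the norm inequalities.
\end{itemize}
\citet{LRA} prove (b) and cite the other three, using a moduli space for (c). The elementary alternative for (c) is to expand the contraction as a sum over paths and telescope each term.

Our proof keeps the induction in (a), and for the main theorem it uses only the conclusion at the sinks. Steps (b) and (c) are not needed, and (d) becomes an instance of (a). In exchange we use formula \eqref{eq:hat} and two substitutions at a single vertex, those in Theorems~\ref{thm:lift} and~\ref{thm:main}. The path argument is itself short, so the saving over it lies in the number of independent arguments more than in length. Here one induction gives the invariance of the function, the invariance of the matrix and the row-sum identity.

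\subsection{Biases and Vanishing Pre-activations}\label{sec:conventions}

Our matrix has a column for every source. Theorem~\ref{thm:main} implies the same equality after the bias columns are deleted, or added together into one column as in \citet{A26}. Adding them preserves row sums, so Theorems~\ref{thm:rows} and~\ref{thm:norms} hold in that format too. Deleting them would make these two theorems false. For example, take one input, one bias, one hidden ReLU neuron and one output, with unit weights, so that the logit is $\max(x+1,0)$. The input column is zero at both $x=0$ and $x=-2$, while the logits are $1$ and $0$.

Nor can admissibility be dropped from those two theorems. Take a chain with unit weights and one hidden neuron with activation $z\mapsto z+1$. The matrix is zero at $x=-1$, and it is zero at $x=0$ whatever value is given to the undefined quotient. The logits are $0$ and $1$.

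It is useful to cover vanishing pre-activations, because they can occur on a set of positive measure. In a chain with two hidden ReLU neurons and unit weights, the second pre-activation is zero for every $x\le0$. All our theorems apply to these inputs.

\subsection{Pooling}

Max-pooling vertices are not of the form \eqref{eq:forward}, but the proof of Theorem~\ref{thm:main} adapts to them. Such a vertex outputs the largest of its incoming messages $W_\alpha a_{s(\alpha)}$, with ties broken by a fixed order on the arrows. As in \citet{A26}, the matrix is defined by selection: only the selected arrow is kept in \eqref{eq:linear}, and $r_q=1$. Extend the vertex to $\mathbb C$ by selecting the message with the largest real part, and treat min-pooling likewise. The selected message is $a_q+iy_q=c_q$, so Theorem~\ref{thm:lift} still holds.

An isomorphism multiplies all the incoming messages by the real number $\tau_q$, and exchanges maximum with minimum when $\tau_q<0$. The same arrow is selected, so the output is multiplied by $\tau_q$. This is the inductive step of Theorem~\ref{thm:scale} at such a vertex, and Theorem~\ref{thm:main} follows as before.

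\section{Conclusion}

The logits and the knowledge matrix are the real and imaginary parts of the output of one network. The passage to that network is made one neuron at a time and respects morphisms. The invariance theorem of \citet{LRA} is therefore the imaginary part of the statement that isomorphic networks compute the same function.

\appendix
\section*{Appendix A: Proofs}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}. The first and third arguments follow \citet{LRA}, with the first arranged so that it does not divide by a weight.

\begin{restated}{Theorem \ref{thm:reps}}
An isomorphism $\tau:(W,f)\to(V,g)$ is, for every $x$, an isomorphism of representations $\varphi(W,f)(x)\to\varphi(V,g)(x)$.
\end{restated}
\begin{proof}
Use primes for the quantities of $(V,g)$ on $x$. At a hidden vertex, the proof of Theorem~\ref{thm:scale} gives $a'_q=\tau_qa_q$ and $p'_q=\tau_qp_q$. Since $\tau_q\ne0$, we get $r'_q=r_q$. At a source, $r'_q=x_q=r_q$. Multiplying \eqref{eq:weights} by $r_{s(\alpha)}$ therefore gives
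\[
 \big(V_\alpha r'_{s(\alpha)}\big)\tau_{s(\alpha)}=\tau_{t(\alpha)}\big(W_\alpha r_{s(\alpha)}\big).\qedhere
\]
\end{proof}

\begin{restated}{Theorem \ref{thm:rows}}
If $x$ is admissible, then $\M(W,f)(x)\,1_d=\Psi(W,f)(x)$.
\end{restated}
\begin{proof}
Since $\hat f_q$ extends $f_q$, the networks $(W,f)$ and $(W,\hat f)$ have the same forward pass $a,p$ on $x$. At every non-source vertex,
\[
 \hat f_q\big((1+i)p_q\big)=(1+i)\hat f_q(p_q).
\]
This is clear at a sink. At a hidden vertex it is \eqref{eq:hat} if $p_q\ne0$, and both sides vanish by admissibility if $p_q=0$. Apply Theorem~\ref{thm:scale} with both networks equal to $(W,\hat f)$ and every $\tau_q$ equal to $1+i$. It gives
\[
 \Psi(W,\hat f)\big((1+i)x\big)=(1+i)\,\Psi(W,f)(x).
\]
By Theorem~\ref{thm:lift} with $v=1_d$, the imaginary part of the left side is $\M(W,f)(x)\,1_d$.
\end{proof}

\begin{restated}{Theorem \ref{thm:norms}}
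For two admissible inputs, the difference $D$ of the matrices and the difference $\delta$ of the logits satisfy $\|D\|_\infty\ge\|\delta\|_{\max}$ and $\|\operatorname{vec}D\|_1\ge\|\delta\|_p$ for $1\le p\le\infty$.
\end{restated}
\begin{proof}
Theorem~\ref{thm:rows} gives $\delta=D\,1_d$. The first inequality follows because $\|1_d\|_{\max}=1$. For the second,
\[
 \|\delta\|_p\le\|\delta\|_1=\sum_{j=1}^k\Big|\sum_{\ell=1}^dD_{j\ell}\Big|\le\|\operatorname{vec}D\|_1.\qedhere
\]
\end{proof}

\end{document}
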